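# Persistent excitation without a probing input for a class of time-varying uncertain systems under nonresonant multiharmonic disturbance

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive observers for plants with time-varying parameters and an unknown multiharmonic disturbance rely on an excitation hypothesis for their regressor. This paper shows that the plant can supply the excitation itself, with zero control. We consider controllable single-input plants whose matched parameters multiply the state linearly and come from a known generator with distinct nonzero imaginary eigenvalues. For all but countably many amplitudes of the fastest parameter mode, and all but countably many disturbance frequencies, one unknown sinusoid makes the regressor persistently exciting, whatever the plant order and the number of modes. The bound holds for every window length, is uniform in the initial state, and does not require stability. No nonzero amplitude is exceptional if the fastest mode acts with relative degree one, or if its frequency is not a rational combination of the others. Several harmonics are covered by an explicit nonresonance condition. Examples show that neither kind of exception can be removed.

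**Keywords:** persistent excitation, time-varying plant, multiharmonic disturbance, DREM, factorization of differential operators

## 1. Introduction

Many adaptive observers reduce state estimation to a linear regression, and their convergence then depends on the excitation of the regressor. Since the regressor is built from the trajectory of an uncertain plant, this property is usually assumed. It is more useful to know in advance, from the model, that it holds.

The question is especially sharp for the observer of Margun, Bui, Bobtsov and Efimov [1]. There, unknown time-varying parameters multiply the unmeasured state, the control is set to zero, and the only forcing is an unknown multiharmonic disturbance. The parameters are found by dynamic regressor extension and mixing (DREM), under the hypothesis that the determinant of the extended regressor is not square integrable. The disturbance must therefore excite a regression that was designed to eliminate it. With one disturbance harmonic and $d$ parameter modes, this regression has $4d+1$ unknowns. Can the hypothesis be proved?

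The classical approach counts the spectral lines of the input [2]. It has been extended to possibly unstable plants [3] and to time-varying systems [4]. Its conditions are easy to check, but they ask for a sufficiently rich input, and a sinusoid has only two lines.

Another approach weakens the excitation that the estimator needs. Interval excitation suffices in [5], and Kreisselmeier's extension preserves the excitation of the original regressor [6]. These results still take excitation as a hypothesis. The recent work [7] derives identifiability of observer regressions from differential observability, which must in turn be verified.

It is also known that a plant can enrich its own signals. Nonlinearities can improve parameter convergence [8], and periodic coefficients create sidebands, which are used in identification with a known input [9]. However, the presence of sidebands does not prove that the entries of a regressor are independent. For that, one must exclude hidden linear differential equations satisfied by the trajectory.

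Such equations correspond to factors of the plant operator. We borrow several tools from factorization theory: Newton polygons of differential operators [10, Ch. 6], the slope criterion [11], exponential parts of multiplicity one [12], and the use of Eisenstein's criterion for operators [13]. For rational coefficients, which correspond to the periodic case, [14] shows that generic irreducibility passes to a Zariski dense set of parameter values. Solutions of finite order for equations with exponential coefficients are studied in [15, 16]. In our problem the frequencies may be incommensurate and the operator may be reducible.

In this paper we prove the excitation hypothesis of [1] in the case for which its main computations are made, where the parameters multiply the state linearly. The plant is controllable, the generator has distinct nonzero imaginary eigenvalues, and Conditions A and B below exclude exceptional amplitudes and frequencies. The main step is a dichotomy under Condition A: either the trajectory is an exponential polynomial, or all its linear differential relations over the parameter frequencies follow from the plant equation. To our knowledge, both this dichotomy and the resulting excitation theorem are new.

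Section 2 states the problem. Section 3 proves the dichotomy. Section 4 derives persistent excitation and two extensions. Section 5 treats the example of [1] and gives counterexamples.

## 2. Problem Statement

Consider the plant of [1] with zero control,

$$
\dot x=Ax+B\,[\alpha(y,t)\,x^T\theta(t)+f(t)],\qquad y=Cx, \tag{1}
$$

where $x\in\mathbb R^n$, the signals $y,f$ are scalar, and $A,B,C$ are known. Except in Proposition 5, we take $\alpha\equiv1$. Write $p=d/dt$.

We use the following assumptions.

1. The disturbance is $f(t)=\sum_{j=1}^qR_j\sin(\omega_jt+\vartheta_j)$, where $q\ge1$ is known, the amplitudes are nonzero, and the frequencies are positive and distinct.
2. The pair $(A,B)$ is controllable.
3. The parameters are $\theta(t)=He^{\Gamma t}\xi_0$, where the known pair $(\Gamma,H)$ is observable. The matrix $\Gamma\in\mathbb R^{2d\times2d}$ has eigenvalues $\pm i\nu_1,\dots,\pm i\nu_d$ with $0<\nu_1<\dots<\nu_d=:\nu$. The unknown vector $\xi_0$ has a nonzero component in the mode $\nu$.

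Choose coordinates in which $x=(v,\dot v,\dots,v^{(n-1)})^T$ and $B=(0,\dots,0,1)^T$. For $\lambda\in\{\pm\nu_1,\dots,\pm\nu_d\}$, choose eigenvectors with $\Gamma w_\lambda=i\lambda w_\lambda$ and $w_{-\lambda}=\bar w_\lambda$. Put

$$
a(s)=\det(sI-A),\quad b_\lambda(s)=(1,s,\dots,s^{n-1})Hw_\lambda,\quad \xi_0=\sum_\lambda c_\lambda w_\lambda,\quad e_\lambda=e^{i\lambda t}.
$$

The polynomials $b_\lambda$ are known and nonzero. The plant becomes

$$
Lv=f,\qquad L=a(p)-\sum_\lambda c_\lambda e_\lambda\,b_\lambda(p). \tag{2}
$$

The fastest mode has amplitude $\epsilon=|c_\nu|>0$ and relative degree $\rho=n-\deg b_\nu\ge1$.

With $S=x^THe^{\Gamma t}$ and $\eta=a(p)v$, equation (2) reads $\eta=S\xi_0+f$. Applying $\prod_j(p^2+\omega_j^2)$ removes $f$ and gives a linear regression for $p^{2q}\eta$ with the regressor

$$
m_0=\big(p^{2q}S,\dots,p^2S,\ S,\ -p^{2q-2}\eta,\dots,-\eta\big)^T\in\mathbb R^{n_m},\qquad n_m=2d(q+1)+q. \tag{3}
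$$

For $q=1$ this is the regression of [1], up to the order of the entries.

In [1], the state is replaced by the estimate of an unknown input observer, whose error solves a stable time-invariant linear equation. Stable filters are then applied. The implemented regressor $m$ therefore satisfies

$$
g_1(p)\,[\,g(p)m-m_0\,]=0 \tag{4}
$$

for fixed real Hurwitz polynomials $g,g_1$. Here $1/g$ is the filter and $g_1$ annihilates the transients. We use only (4), so all initial conditions of the observer and filters are allowed. The DREM determinant is

$$
\Delta=\det\Phi,\qquad \dot\Phi=-h\Phi+mm^T,\quad\Phi(0)=0,\quad h>0.
$$

The goal is to show that for each $T>0$ there is $\mu>0$ such that

$$
\int_t^{t+T}m(s)m^T(s)\,ds\ \ge\ \mu I\qquad\text{for all }t\ge0. \tag{5}
$$

Let $\Lambda=\mathbb Z\nu_1+\dots+\mathbb Z\nu_d$ and $\Omega=\{\pm\omega_1,\dots,\pm\omega_q\}$. Let $\mathbb F$ be the field generated over $\mathbb Q$ by $i$, the $\nu_j$, the coefficients of $a$ and of all $b_\lambda$, the phase $c_\nu/\epsilon$, and the $c_\lambda$ with $|\lambda|<\nu$.

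**Condition A.** At least one of the following holds:

- (A1) $\rho=1$;
- (A2) $\nu$ is not a rational linear combination of $\nu_1,\dots,\nu_{d-1}$, which is automatic for $d=1$;
- (A3) $\epsilon$ is transcendental over $\mathbb F$.

**Condition B.** Both of the following hold:

- (B1) $b_\nu(i\sigma)\ne0$ for all $\sigma\in\Omega+\Lambda$;
- (B2) for some $\omega\in\Omega$, the set $\Omega\cap(\omega+\Lambda)$ has diameter less than $2\nu$.

**Remark 1.** Conditions (A1) and (A2) involve only known matrices. The field $\mathbb F$ is countable, so for any fixed values of the other data, (A3) excludes only countably many $\epsilon$. For $q=1$, Condition B excludes a countable set of frequencies that is known in advance. If $b_\nu$ has no zeros on the imaginary axis, Condition B holds for every disturbance with $\max_j\omega_j<\nu$.

## 3. Linear Relations between the Plant Signals

In this section we first restrict the possible factorizations of $L$, and then describe the linear relations satisfied by a trajectory.

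Let $\mathcal E$ be the space of *exponential polynomials*, that is, finite sums of terms $P(t)e^{izt}$ with $P$ a polynomial and $z\in\mathbb C$. We call the numbers $z$ their frequencies. These are exactly the solutions of nontrivial homogeneous equations with constant coefficients. Hence, for a nonzero polynomial $\kappa$,

$$
\kappa(p)v\in\mathcal E\ \Longrightarrow\ v\in\mathcal E. \tag{6}
$$

Let $\mathcal T$ be the complex span of the $e_\lambda$, $\lambda\in\Lambda$. Since $\Lambda$ is free abelian of finite rank, $\mathcal T$ is a Laurent polynomial ring, and so a Noetherian unique factorization domain. Let $\mathcal K$ be its field of fractions. We write $\mathcal T[p]$ and $\mathcal K[p]$ for the rings of differential operators with these coefficients. An operator is *real* if its coefficients are real for real $t$.

For nonzero $\phi\in\mathcal T$, let $\deg_+\phi$ be its highest frequency and $\deg_-\phi$ the negative of its lowest frequency. Extend both to quotients by subtraction, and put $\deg_\pm0=-\infty$. A monic operator is *regular* if all its coefficients satisfy $\deg_\pm\le0$. For a real operator it suffices to check $\deg_+$. The operator $1$ is regular.

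### 3.1. Factorization of the plant operator

A *degree* on a field is the negative of a real valuation. Thus $\delta(\phi\psi)=\delta(\phi)+\delta(\psi)$, $\delta(\phi+\psi)\le\max\{\delta(\phi),\delta(\psi)\}$, and $\delta=-\infty$ only at zero.

Take a degree $\delta_0$ on $\mathbb C$ that vanishes on $i\Lambda\setminus\{0\}$, and an additive map $\ell:\Lambda\to\mathbb R$. By Gauss's lemma, the formula

$$
\delta\Big(\sum_\lambda z_\lambda e_\lambda\Big)=\max_{z_\lambda\ne0}\{\delta_0(z_\lambda)+\ell(\lambda)\} \tag{7}
$$

extends to a degree on $\mathcal K$. The inequality $\delta(\dot\phi)\le\delta(\phi)$ is immediate on $\mathcal T$ and follows on $\mathcal K$ from the quotient rule. The trivial $\delta_0$ with $\ell(\lambda)=\pm\lambda$ gives $\deg_\pm$.

For a monic operator $P=\sum_{j=0}^l\phi_jp^{l-j}$, $\phi_0=1$, define

$$
N_P(s)=\max_j\{\delta(\phi_j)-js\},\qquad s>0.
$$

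This function is convex and vanishes for large $s$. Let $\iota(P)$ be the smallest index at which $\delta(\phi_j)$ is maximal. Then $-\iota(P)$ is the slope of $N_P$ near $s=0$, and $\iota(P)=0$ exactly when all $\delta(\phi_j)\le0$.

We have

$$
N_{PQ}=N_P+N_Q,\qquad \iota(PQ)=\iota(P)+\iota(Q). \tag{8}
$$

To see this, give $p$ the degree $s$. For the commutative product of $P$ and $Q$, degrees add by Gauss's lemma. Each additional term from the Leibniz rule loses at least one power of $p$, so its degree is lower than that sum by at least $s$.

Now let Condition A hold, and let $L=L_1L_2$ with real monic $L_1,L_2\in\mathcal K[p]$. We show that one factor has $\iota=0$ for $\deg_+$, and is therefore regular. The first coefficient of $L$ that contains $e_{\pm\nu}$ has index $\rho$, so $\iota(L)=\rho$ for $\deg_+$. Under (A1), the claim follows at once from (8).

In the other two cases we connect $\deg_+$ to a simpler degree through a family $\delta^\tau$, $0\le\tau\le1$, of the form (7).

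- Under (A2), $\Lambda=\mathbb Z\nu\oplus\Lambda'$, where $\Lambda'$ is generated by the slower frequencies. Use the trivial degree on $\mathbb C$ and $\ell(k\nu+\lambda')=k\nu+\tau\lambda'$.
- Under (A3), there is a degree $\delta_0$ on $\mathbb F(\epsilon)$ that is trivial on $\mathbb F$ and has $\delta_0(\epsilon)=\nu$. Real valuations extend to every field extension, so extend it to $\mathbb C$. Use $(1-\tau)\delta_0$ on nonzero constants and $\ell(\lambda)=\tau\lambda$.

In both cases $\delta^1=\deg_+$. For every $\tau$, all coefficients of $L$ have degree at most $\nu$, and equality first occurs at index $\rho$. Thus $\iota(L)=\rho$ throughout the family.

The degree of a fixed nonzero element is continuous in $\tau$. An index that is not maximal at $\tau_0$ is therefore not maximal nearby, so near $\tau_0$ neither $\iota(L_1)$ nor $\iota(L_2)$ is smaller than at $\tau_0$. Their sum is constant, so both are locally constant. It suffices to prove the claim at $\tau=0$.

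At $\tau=0$ we have $N_L(s)=\rho\max\{0,s_0-s\}$, where $s_0=\nu/\rho$. By (8) and convexity, both $N_{L_k}$ are affine on each side of $s_0$. Hence

$$
N_{L_k}(s)=\iota(L_k)\max\{0,s_0-s\},\qquad k=1,2. \tag{9}
$$

Under (A2), the finite values of $\delta^0$ lie in $\mathbb Z\nu$. Letting $s\to0$ in (9) gives $\iota(L_k)\nu/\rho\in\mathbb Z\nu$. The two indices add up to $\rho$, so one of them is zero.

Under (A3), let $\Bbbk\supset\mathbb F$ be the residue field of $\delta_0$, that is, the elements of degree at most zero modulo those of negative degree. The residue field of $\delta^0$ is the fraction field of the Laurent polynomial ring $\Bbbk[\Lambda]$.

Let $\gamma=\epsilon^{1/\rho}$, so that $\delta_0(\gamma)=s_0$. For a monic $P$ with $N_P(s_0)=0$, let $\tilde P(X)$ be the reduction of $\sum_j\gamma^{-j}\phi_jX^{l-j}$ to the residue field. The additional Leibniz terms vanish in this reduction, and we obtain

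$$
\tilde L_1\tilde L_2=\tilde L=X^{n-\rho}(X^\rho-\zeta),\qquad \zeta=\beta e_\nu+\bar\beta e_{-\nu}, \tag{10}
$$

where $\beta,\bar\beta\in\mathbb F\setminus\{0\}$.

The element $\zeta$ is not a unit of $\Bbbk[\Lambda]$. It also has no repeated prime factor. Such a factor would divide the derivative $i\nu(\beta e_\nu-\bar\beta e_{-\nu})$ as well, and hence the unit $e_\nu$. By Eisenstein's criterion, $X^\rho-\zeta$ is irreducible.

One of the $\tilde L_k$ is therefore a power of $X$. Its operator $L_k$ has $\delta^0(\phi_j)<js_0$ for all $j\ge1$, so $N_{L_k}$ vanishes near $s_0$. By (9), $\iota(L_k)=0$. We have proved the following.

**Proposition 1.** *Under Assumptions 2, 3 and Condition A, in every factorization of $L$ into two real monic operators of $\mathcal K[p]$, at least one factor is regular.*

### 3.2. Regular factors

Let $P$ be regular of order $l$, and let $V=\mathcal K[p]/\mathcal K[p]P$. Let $\mathcal N\subset V$ be a finitely generated $\mathcal T$-module with $p\mathcal N\subset\mathcal N$, and take $u\in\mathcal N$. We show that $u,pu,p^2u,\dots$ span a finite-dimensional complex space. We may assume $u\ne0$.

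In the basis $1,p,\dots,p^{l-1}$, multiplication by $p$ acts on coordinate vectors as $u\mapsto\dot u+Eu$. Here $E$ is a companion matrix whose entries have $\deg_\pm\le0$.

Choose a common denominator $\psi\in\mathcal T$ for the entries of $E$ and the generators of $\mathcal N$. Multiply it by an exponential so that $\deg_+\psi=0$. The vectors $u_k=\psi\cdot(p^ku)$ lie in $\mathcal T^l$ and satisfy

$$
\psi u_{k+1}=\psi\dot u_k+(\psi E-\dot\psi I)u_k. \tag{11}
$$

Multiplication by $p$ does not increase the largest $\deg_-$ of the coordinates. Hence the frequencies of all the $u_k$ have a common lower bound.

Let $\Sigma$ consist of all sums of one frequency of $u_0$ and any finite number of frequencies of $\psi$ and $\psi E$. The latter frequencies are nonpositive and finite in number. Thus $\Sigma$ has finitely many points above any given bound.

We claim that all frequencies of $u_k$ lie in $\Sigma$. Suppose this is true for $u_k$, and let $\lambda$ be the largest frequency of $u_{k+1}$ outside $\Sigma$. For each negative frequency $\sigma$ of $\psi$, the number $\lambda-\sigma$ exceeds $\lambda$ and is also outside $\Sigma$, so it is not a frequency of $u_{k+1}$. The constant term of $\psi$ is nonzero, so $\lambda$ occurs on the left of (11). All frequencies on the right lie in $\Sigma$, which is a contradiction.

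All the $u_k$ therefore have frequencies in one finite set, and they are linearly dependent over $\mathbb C$. This gives the next statement.

**Proposition 2.** *Let $P$ be regular. Every element of a finitely generated, $p$-invariant $\mathcal T$-submodule of $\mathcal K[p]/\mathcal K[p]P$ is annihilated by a nonzero polynomial $\kappa(p)$ with constant coefficients.*

### 3.3. Description of the relations

Let Condition A hold, and let $v$ be a smooth real function with $Lv\in\mathcal E$ and $v\notin\mathcal E$. Its relations form the left ideal

$$
\mathcal I=\{M\in\mathcal T[p]:Mv\in\mathcal E\}.
$$

This ideal contains $L$ and is closed under conjugation. By (6), it contains no nonzero operator with constant coefficients.

The set $\mathcal K\mathcal I$ is a left ideal of $\mathcal K[p]$. By the division algorithm it has a unique monic generator $L_2$, which is real by uniqueness. Hence $L=L_1L_2$ with $L_1$ real and monic.

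First we show that

$$
\mathcal J:=\mathcal K[p]L_2\cap\mathcal T[p]=\mathcal I. \tag{12}
$$

Since $L$ is monic, $\mathcal T[p]/\mathcal T[p]L\cong\mathcal T^n$. As $\mathcal T$ is Noetherian, the modules $\mathcal I/\mathcal T[p]L$ and $\mathcal J/\mathcal I$ are finitely generated.

Each element of $\mathcal J$ has a nonzero $\mathcal T$-multiplier that brings it into $\mathcal I$. The ideal $\{\psi\in\mathcal T:\psi\mathcal J\subset\mathcal I\}$ is therefore nonzero. It is closed under differentiation, because $\dot\psi M=p(\psi M)-\psi(pM)$. Applying a suitable polynomial in $d/dt$ to a nonzero element isolates a single $e_\lambda$, which is a unit. This proves (12).

Suppose that $L_2$ is regular. Apply Proposition 2 to the image of $\mathcal T[p]$ in $\mathcal K[p]/\mathcal K[p]L_2$, which is generated by $1,\dots,p^{n-1}$. For the class of $1$, it gives a nonzero $\kappa(p)\in\mathcal J=\mathcal I$, which is impossible. By Proposition 1, $L_1$ is regular.

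Every $M\in\mathcal I$ has a unique representation $M=M'L_2$. Consider the map sending $M$ to the class of $M'$ in $\mathcal K[p]/\mathcal K[p]L_1$. It commutes with left multiplication by $\mathcal T[p]$ and vanishes on $\mathcal T[p]L$. Its image is thus finitely generated and $p$-invariant. Proposition 2 gives $\kappa(p)M'=QL_1$, that is,

$$
\kappa(p)M=QL,\qquad\kappa\ne0. \tag{13}
$$

Here $Q\in\mathcal T[p]$, since division by the monic operator $L$ introduces no denominators. Conversely, (13) and (6) imply $M\in\mathcal I$.

Finally, we apply this to $S$. Since $Sw_\lambda=e_\lambda b_\lambda(p)v$, a nontrivial linear combination of the entries of $S$ and their derivatives equals $Mv$, where

$$
M=\sum_{\lambda=\pm\nu_j}\pi_\lambda(p)\,e_\lambda b_\lambda(p)=\sum_{\lambda=\pm\nu_j}e_\lambda\,\pi_\lambda(p+i\lambda)b_\lambda(p)\ne0
$$

and the $\pi_\lambda$ are polynomials. Suppose that $Mv\in\mathcal E$. Then (13) holds with $Q\ne0$.

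In $\mathcal T[p]=\bigoplus_\lambda e_\lambda\mathbb C[p]$, highest frequencies add under multiplication, and so do lowest frequencies. The frequencies of $\kappa(p)M$ lie in $[-\nu,\nu]$, while $L$ contains both $\nu$ and $-\nu$. Hence $Q$ has constant coefficients. The component of (13) at frequency zero now reads $0=Q(p)a(p)$, a contradiction. This completes the proof of the dichotomy.

**Theorem 1.** *Let Assumptions 2, 3 and Condition A hold, and let $v$ be smooth and real with $Lv\in\mathcal E$. Then either $v\in\mathcal E$, or both of the following hold.*

*(a) An operator $M\in\mathcal T[p]$ satisfies $Mv\in\mathcal E$ if and only if $\kappa(p)M=QL$ for some nonzero polynomial $\kappa$ and some $Q\in\mathcal T[p]$.*

*(b) No nontrivial linear combination, with constant coefficients, of the entries of $S,\dot S,\ddot S,\dots$ belongs to $\mathcal E$.*

**Remark 2.** Let $\chi$ be a homomorphism from $\Lambda$ to the unit circle, and let $L^\chi$ be obtained from $L$ by replacing $c_\lambda$ with $\chi(\lambda)c_\lambda$. All time shifts of $L$, and their limits, have this form. The substitution $e_\lambda\mapsto\chi(\lambda)e_\lambda$ is an automorphism of $\mathcal K[p]$ that preserves real and regular operators. So Proposition 1 holds for $L^\chi$. Condition A was used only through that proposition, and hence Theorem 1 holds for $L^\chi$ too.

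## 4. Excitation of the Regressor

We now exclude the first alternative of Theorem 1 and turn linear independence into the uniform bound (5).

### 4.1. Exponential polynomial trajectories

Let Condition B hold. The operator $L^\chi$ preserves classes of frequencies modulo $\Lambda$, so an equation in $\mathcal E$ splits into one equation for each class.

Take a nonzero $v\in\mathcal E$ with frequencies in $\omega+\Lambda$, where $\omega\in\Omega$. Let $\sigma_+$ and $\sigma_-$ be its highest and lowest frequencies, and let $P(t)$ be its polynomial coefficient at $\sigma_+$. The coefficient of $L^\chi v$ at $\sigma_++\nu$ is

$$
-\chi(\nu)c_\nu\,b_\nu(p+i\sigma_+)P(t),
$$

which is nonzero by (B1). The coefficient at $\sigma_--\nu$ is also nonzero, because $b_{-\nu}(i\sigma_-)=\overline{b_\nu(-i\sigma_-)}$ and $\Omega+\Lambda$ is symmetric.

Thus $L^\chi v$ has two frequencies at distance at least $2\nu$. It cannot vanish. For the class given by (B2), it cannot equal the corresponding part of a disturbance with frequency set $\Omega$ either.

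Since the circle group is divisible, $\chi$ extends to a homomorphism on the additive group $\mathbb C$. The map $P(t)e^{izt}\mapsto\chi(z)P(t)e^{izt}$ is then a linear bijection of $\mathcal E$ that carries the kernel of $L$ in $\mathcal E$ onto that of $L^\chi$. Both kernels are closed under conjugation, so their spaces of real elements have equal dimensions. We obtain the following.

**Proposition 3.** *Let Assumptions 1–3 and Condition B hold. If $f^*$ is multiharmonic with frequency set exactly $\Omega$, then $L^\chi v=f^*$ has no solution in $\mathcal E$. The real solutions of $L^\chi u=0$ in $\mathcal E$ have no frequencies in $\Omega+\Lambda$, and they form a space whose dimension does not depend on $\chi$.*

### 4.2. Uniform excitation

Let Conditions A and B hold, and fix $T>0$. Let $U$ be the space of real solutions of $Lu=0$ in $\mathcal E$. Choose a real polynomial $g_2$, divisible by $g_1$, that annihilates all signals $e_\lambda b_\lambda(p)u$ with $u\in U$. By Proposition 3, and since $g_1$ is Hurwitz, we can choose $g_2$ without roots in $i\Omega$.

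For a smooth function $\phi$ on $[0,T]$, put

$$
\|\phi\|_*=\min\{\|z\|_{L_2(0,T)}:\ g_2(p)[g(p)z-\phi]=0\}.
$$

This is the distance from the zero-state response of $1/g(p)$ to the finite-dimensional space $\ker g_2(p)g(p)$. It is therefore a seminorm, continuous under uniform convergence. It vanishes exactly when $g_2(p)\phi=0$.

By (4), the bound (5) follows if, for some $\mu>0$,

$$
\|k^Tm_0(t+\cdot)\|_*\ge\sqrt\mu\,|k| \tag{14}
$$

for all $k\in\mathbb R^{n_m}$, all $t\ge0$ and all trajectories.

Substituting $\eta=S\xi_0+f$ into (3) gives

$$
k^Tm_0=M_Zv+D(p^2)f,\qquad M_Zv=\sum_{j=0}^qp^{2j}[SZ_j].
$$

Here $Z_j\in\mathbb R^{2d}$, the real polynomial $D$ has degree less than $q$, and $k\mapsto(Z,D)$ is a linear bijection. A time shift by $t$ replaces $Z_j$ with $e^{\Gamma t}Z_j$. This changes norms only by bounded factors, since $e^{\Gamma t}$ is bounded on $\mathbb R$.

Suppose that (14) fails for every $\mu>0$. After shifting the windows to $[0,T]$, we obtain shifts $L^{\chi_l},f_l$ of $L,f$, solutions of $L^{\chi_l}v_l=f_l$, and unit vectors $(Z^l,D_l)$ such that

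$$
\|M_{Z^l}v_l+D_l(p^2)f_l\|_*\to0. \tag{15}
$$

Let $U_l$ be the corresponding shift of $U$, and let $X_l\subset\mathbb R^n$ be its space of initial states. By the choice of $g_2$, adding an element of $U_l$ to $v_l$ does not change the seminorm in (15). We may thus assume that the initial state $x_l$ of $v_l$ is orthogonal to $X_l$.

Put $r_l=(1+|x_l|^2)^{1/2}$. Pass to a subsequence along which $x_l/r_l$ converges and

$$
\chi_l\to\chi,\qquad f_l\to f^*,\qquad X_l\to X,\qquad 1/r_l\to r_*.
$$

The disturbance $f^*$ has the same amplitudes as $f$. The functions $v_l/r_l$ converge locally uniformly, with all derivatives, to a real solution of $L^\chi v^*=r_*f^*$.

We claim that $v^*\notin\mathcal E$. If $r_*>0$, this is Proposition 3. If $r_*=0$, the initial state of $v^*$ is a unit vector orthogonal to $X$. One nonzero operator with constant coefficients annihilates all the $U_l$, so the solutions of $L^\chi u=0$ starting in $X$ belong to $\mathcal E$. By the dimension statement of Proposition 3, there are no other real solutions in $\mathcal E$. This proves the claim.

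Divide (15) by $|(r_lZ^l,D_l)|\ge1$. Pass to a further subsequence along which the normalized vectors $(r_lZ^l,D_l)$ converge to a unit vector $(Z,D)$. In the limit,

$$
g_2(p)\,[M_Zv^*+D(p^2)f^*]=0
$$

on $[0,T]$, and by analyticity on $\mathbb R$. Hence $M_Zv^*\in\mathcal E$, and Theorem 1(b) with Remark 2 gives $Z=0$. It follows that $g_2(i\omega_j)D(-\omega_j^2)=0$ for $j=1,\dots,q$, so $D=0$. This contradiction proves (14).

Finally, $\Phi(t)\ge e^{-hT}\int_{t-T}^tmm^Tds$ for $t\ge T$. We have proved the main result.

**Theorem 2.** *Let $\alpha\equiv1$, and let Assumptions 1–3 and Conditions A and B hold. For every $T>0$ there is $\mu>0$ such that (5) holds for every initial state of the plant and every solution $m$ of (4). Moreover, $\Delta(t)>0$ for all $t>0$, and*

$$
\Delta(t)\ge(\mu e^{-hT})^{n_m}\qquad\text{for all }t\ge T.
$$

*In particular, $\Delta\notin L_2$, which is the hypothesis of [1, Proposition 1].*

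**Remark 3.** The time variation is essential. If $\Gamma=0$ and the plant is exponentially stable, the entries of the regressor approach the $2q$-dimensional space of disturbance harmonics. The regressor has more than $2q$ entries, so (5) fails.

### 4.3. Unknown generator and nonlinear weight

Theorem 1 also gives uniqueness when the generator is unknown. Suppose that $\rho=1$, that Condition B holds, and that all zeros of $b_\nu$ have imaginary part greater than $-\nu$. Let a trajectory $x$ also solve (1), on some interval, with another multiharmonic pair $(\theta',f')$. By analyticity it does so on $\mathbb R$, and $v\notin\mathcal E$ by Proposition 3.

Enlarge $\Lambda$ by the frequencies of $\theta'$. Under (A1), the arguments of Section 3 apply unchanged to the larger group. The operator $M=(\theta'-\theta)^T(1,p,\dots,p^{n-1})^T$ satisfies $Mv=f-f'\in\mathcal E$.

Suppose $M\ne0$. Its class in $\mathcal T[p]/\mathcal T[p]L$ is nonzero, and by (13) it is annihilated by some $\kappa(p)\neq0$. Splitting $\kappa$ into linear factors, we find $z\in\mathbb C$ and a nonzero $M_1$ of order less than $n$ with $(p-z)M_1\in\mathcal T[p]L$. Comparison of orders gives

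$$
(p-z)M_1=\psi L,\qquad\psi\in\mathcal T\setminus\{0\}.
$$

Let $\sigma_\pm$ be the extreme frequencies of $\psi$. Comparing the extreme components shows that $z-i(\sigma_++\nu)$ is a zero of $b_\nu$, and that $z-i(\sigma_--\nu)$ is a zero of $b_{-\nu}$. The conjugate of the second number is a zero of $b_\nu$. The imaginary parts of these two zeros of $b_\nu$ add up to $\sigma_--\sigma_+-2\nu\le-2\nu$, a contradiction. Thus $M=0$, which proves the following.

**Proposition 4.** *Let $\alpha\equiv1$ and $\rho=1$, and let Assumptions 1–3 and Condition B hold. Suppose all zeros of $b_\nu$ have imaginary part greater than $-\nu$. Then the state on any interval of positive length determines $(\theta,f)$ among all multiharmonic pairs, with any finite sets of frequencies and with constant terms allowed.*

Next let $\alpha$ be smooth, and use $S=\alpha(y,t)x^THe^{\Gamma t}$ in (3). Consider a trajectory with $|x(t)|\le\bar x$ for $t\ge0$. Suppose that $\alpha-1$ and its partial derivatives up to order $2q$ are bounded by $\varkappa\le1$ for $|y|\le|C|\bar x$ and $t\ge0$.

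On each window of length $T$, compare this trajectory with the one for $\alpha\equiv1$ that starts from the same state. Gronwall's inequality and differentiation of (1) show that their derivatives up to order $2q$ differ by $O(\varkappa)$, uniformly over windows. The two regressors $m_0$ therefore differ by $O(\varkappa)$ as well. Since (14) holds for every initial state and $\|\cdot\|_*$ is continuous, (14) remains true with $\sqrt\mu/2$ when $\varkappa$ is small.

**Proposition 5.** *Let Assumptions 1–3 and Conditions A and B hold. For all $T,\bar x>0$ there is $\varkappa>0$ with the following property. If $\alpha$ obeys the above bounds, then along every trajectory with $|x|\le\bar x$, every solution of (4) satisfies (5) with $\mu/4$ in place of the constant $\mu$ of (14).*

## 5. Examples

**The plant simulated in [1].** In the matrix form given there, and without measurement noise, this plant is

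$$
(p+1)^2y=(c\,e_6+\bar c\,e_{-6})(2+3p)y+f,\qquad f=5\sin2t.
$$

Here $\nu=6$, $b_\nu(s)=2+3s$ and $\rho=1$. Conditions A and B hold. By Theorem 2, the five-dimensional regressor is persistently exciting for every $c\ne0$ and every initial state. The same holds for every nonzero sinusoid of frequency $\omega>0$ outside $\{6,9,12,\dots\}$. By Proposition 4, the output determines $\theta$ and $f$ even when $H$, $\Gamma$ and $q$ are unknown.

**Resonant disturbances.** For the same plant, take

$$
f=\operatorname{Re}\big\{[(1+3i)^2-(2-9i)c]\,e_3-(2+9i)c\,e_9\big\}.
$$

Then $y=\cos3t$ is a solution for every $c$. So two harmonics can make the parameters unidentifiable, although one nonresonant harmonic determines them.

For $c=(1+3i)^2/(2-9i)$, the disturbance is a single sinusoid of frequency $9$. The five entries of $m_0$ then lie in the span of $e_{\pm3},e_{\pm9}$, and (5) fails.

The strict inequality in (B2) is also needed. The plant $\dot x=R\cos(\nu t)\,x-R\cos\nu t$ has diameter exactly $2\nu$, and $x\equiv1$ is a solution for every $R$. Along it, $(p^2+\nu^2)S=0$.

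**An exceptional amplitude.** For $R\ne0$, take $f=R\cos t$ and

$$
\begin{aligned}
L&=(p+R\cos t)(p+1+\cos3t)\\
&=p^2+p+R\cos t\,(p+1)+(\cos3t\;p-3\sin3t)+\tfrac R2(\cos2t+\cos4t).
\end{aligned}
$$

This has the form (2) with $b_{\pm1}=s+1$, $b_{\pm3}=s\pm3i$ and $b_{\pm2}=b_{\pm4}=1$. The matrices $A,B,H,\Gamma$ do not depend on $R$. Condition B holds, while (A1), (A2) and (A3) all fail.

Any solution of $\dot v+(1+\cos3t)v=1$ solves $Lv=f$ for every $R$. Subtracting the identities $\eta=S\xi_0+f$ for two values of $R$ gives

$$
(p^2+1)S(\xi_0'-\xi_0)=0,\qquad \xi_0'\ne\xi_0.
$$

Hence (5) fails, and Condition A cannot be omitted. If only the coefficient of $\cos4t$ is changed, to any real number transcendental over $\mathbb Q(R)$, Theorem 2 restores excitation for all initial states.

## 6. Conclusion

For controllable plants whose matched harmonic parameters multiply the state linearly, Conditions A and B imply the excitation hypothesis of [1]. One nonresonant unknown sinusoid then suffices for any number of parameter modes, with no probing input and no stability assumption. The constant $\mu$ comes from a compactness argument and is not explicit. Estimates of $\mu$, generators with repeated or nonimaginary eigenvalues, and weights $\alpha$ far from a constant remain to be studied.
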